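# Quasi-Polynomially Optimal Approximation of Binary Belief Networks with Bounded In-Degree and No Extreme Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing arcs from a belief network trades accuracy for a smaller junction tree. We ask how small the junction tree can become when the approximation may be any model, including models with hidden variables and negative table entries. We consider networks of $n$ binary variables with bounded in-degree and with conditional probabilities bounded away from 0 and 1. For each such network the answer is governed by one number $w$, a width of the digraph in which an arc counts for the Kullback-Leibler divergence caused by its removal. Every model within a sufficiently small constant error has size $\exp(\Omega(w))$, and divergence $\varepsilon$ is attained with size $\exp(O((w+\log(n/\varepsilon))\log^2 n))$. A deterministic algorithm, given only the network and $\varepsilon$, attains this with one more logarithmic factor in the exponent. If the out-degree is bounded as well, the lower bound extends to all probabilistic circuits. In that case we also determine the optimum for non-negative junction-tree models, up to polylogarithmic factors in the exponent and a constant factor in $\varepsilon$. It is governed by the square roots of the arc divergences.

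## 1 Introduction

Exact inference on Bayesian belief networks is NP-hard [6], and the cost of clique-tree propagation [18] grows exponentially with the size of the largest clique. A long-standing remedy is to replace the network, once and for all, by a simpler model on which queries can be answered exactly. Jensen and Andersen [15] delete small table entries, and Kjærulff [16] deletes links from the triangulated graph.

Van Engelen [9] deletes arcs from the digraph itself. He attaches to each arc the information divergence caused by its removal, and shows that these *arc divergences* add up over arcs with distinct heads. He then proposes a heuristic search for a set of arcs that reduces the cost of inference while keeping the total divergence small.

This leaves open how good the outcome is, and how much might be gained by an approximation of an entirely different form. In this paper we show that the arc divergences also answer these questions. We assume throughout that the variables are binary, that the in-degree is bounded, and that the conditional probabilities are bounded away from 0 and 1. The last condition is familiar from the work of Dagum and Luby [7].

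For three classes of models, the logarithm of the least size that achieves a given small divergence is a weighted width of the digraph. This holds for each individual network, up to polylogarithmic factors in $n/\varepsilon$ and a constant factor in the permitted divergence $\varepsilon$.

| Class of junction-tree models | Weight of an arc with divergence $I$ | Further assumption |
|---|---|---|
| networks obtained by arc removal | $1$ | none |
| non-negative tables, hidden variables | $\sqrt I$ | bounded out-degree |
| real tables, hidden variables | $I$ | none |

In the first two rows, arcs of total divergence about $\varepsilon$ are discarded before the width is measured. The first row is elementary, and the other two are our main results.

These results differ from earlier work on model simplification in three respects. Firstly, the lower bounds cover every model in the class, whatever its graph and its hidden variables. Secondly, in the largest class the optimum can be approached by an algorithm. If *some* junction-tree model of size $K$ is within a small constant error of the network, then we construct a model with divergence $\varepsilon$ in time $K^{O(\log^3 n)}(n/\varepsilon)^{O(\log^2 n)}$, without being told anything about the first model. Finally, the divergences of weak arcs no longer add up in the error. They are paid for in the size, and only those that cross a single cut are added.

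Section 2 fixes notation. Section 3 states the theorems and proves the lower bounds. Section 4 gives the approximation schemes and an example in which the three classes are far apart. Section 5 compares the results with related work.

## 2 Preliminaries

### 2.1 Information Theory

Logarithms are natural. We write $I(P,Q)=\sum_x P(x)\log(P(x)/Q(x))$ for the information divergence, $\mathrm{MI}$ for (conditional) mutual information, and $\mathrm{TV}$ for total variation distance. We use the chain rules for $I$ and $\mathrm{MI}$, and the standard inequalities

$$\mathrm{TV}(P,Q)\le\sqrt{I(P,Q)/2},\qquad \mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2 .$$

The first is Pinsker's inequality. The second gives $\sum_x\sqrt{P(x)Q(x)}\le 1-\mathrm{TV}(P,Q)^2/2$.

### 2.2 Bayesian Belief Networks

A belief network has vertices $V=\{1,\dots,n\}$, $n\ge2$, numbered in topological order, and a binary variable $X_v$ for each vertex. Vertex $v$ has a set $\pi(v)$ of parents and a table $\gamma_v$. The joint distribution is $\Pr(x)=\prod_v\gamma_v(x_v\mid x_{\pi(v)})$.

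**Definition 2.1** *A network is* $(d,\alpha)$-bounded *if every vertex has at most $d$ parents and every table entry lies in $[\alpha,1-\alpha]$, where $d\ge1$ and $\alpha>0$.*

All networks are $(d,\alpha)$-bounded unless stated otherwise. The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. They depend only on $d$ and $\alpha$, and also on $\Delta$ where the out-degree is assumed to be at most $\Delta$. Generating the variables in order shows that any configuration of $k$ variables has probability at least $\alpha^k$.

The *divergence* of an arc $u\to v$ is the divergence caused by removing it as in [9]:

$$I_{uv}=\mathrm{MI}(X_u;X_v\mid X_{\pi(v)\setminus\{u\}}).$$

Its *influence* $\theta_{uv}$ is the largest change in $\gamma_v(1\mid y)$ that results from flipping the coordinate $u$ of $y$. Influences can be read from the tables without any inference.

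**Lemma 2.2** *We have $\frac12\alpha^d\theta_{uv}^2\le I_{uv}\le 2\theta_{uv}^2/\alpha$.*

**Proof.** $I_{uv}$ is the expected divergence of $\gamma_v(\cdot\mid y)$ from a weighted mean of the two rows that agree with $y$ outside $u$. Two Bernoulli distributions with parameters in $[\alpha,1-\alpha]$ at distance $t$ have divergence at most $t^2/(\alpha(1-\alpha))\le 2t^2/\alpha$. This gives the upper bound. Of two rows attaining $\theta_{uv}$, one is at distance at least $\theta_{uv}/2$ from the mean, and that row has probability at least $\alpha^d$. Pinsker's inequality gives the lower bound. □

To *freeze* an arc is to remove it and let the table of its head read the value 0 for its tail. Freezing preserves boundedness and increases no influence. By the estimate just used, freezing a set $A$ of arcs gives a distribution $\Pr'$ with

$$I(\Pr,\Pr{}')\le \frac{2d}{\alpha}\sum_{u\to v\in A}\theta_{uv}^2. \tag{1}$$

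### 2.3 Junction-Tree Models

**Definition 2.3** *A* model *consists of a set of hidden variables with finite domains, a junction tree whose cliques cover $V$ and the hidden variables, and a real table for each clique. The product of the tables, summed over the hidden variables, must be a probability distribution $Q$ on $\{0,1\}^V$. The* size *of the model is the total number of table entries. The model is* non-negative *if all entries are.*

Propagation without divisions computes any probability under $Q$ in time polynomial in the size, whatever the signs. Triangulated belief networks, with or without hidden variables, are non-negative models. Tree tensor networks that represent distributions are models too.

We write $K_\pm(\varepsilon)$ for the least size of a model with $I(\Pr,Q)\le\varepsilon$, and $K_+(\varepsilon)$ for the least size of such a non-negative model. We write $K_0(\varepsilon)$ for the least size of a junction tree for a network with divergence at most $\varepsilon$ whose digraph is obtained by removing arcs. Its tables may be chosen freely.

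A model of size $K$ can be put in *normal form*. Attach a leaf clique $\{v\}$ for each $v\in V$, and replace cliques of high degree by trees of copies, filling all new tables with ones. The resulting tree has degree at most three, and each separator has at most $K$ configurations. We use two standard facts about it.

- Each edge partitions $V$ into sets $V_0,V_1$, according to the positions of the new leaves. Summing last over the separator writes $Q$ as a sum of at most $K$ products $f(x_{V_0})g(x_{V_1})$.
- For each $U\subseteq V$ with $|U|\ge2$, some edge leaves at most $2|U|/3$ elements of $U$ on either side.

## 3 The Size of an Approximating Model

### 3.1 Weighted Widths

**Definition 3.1** *Let $\lambda$ give each arc a weight in $[0,1]$. A* split *of $U\subseteq V$ is a partition $(U_0,U_1)$ of $U$. It is* balanced *if neither part exceeds $3|U|/4$. An arc* crosses *the split if it has an endpoint in each part. The* cost *of the split is*

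$$\sum_{u\in U}\min\Big\{1,\sum_{v:\ u\to v\text{ crosses}}\lambda_{uv}\Big\}.$$

*The* width *of $\lambda$ is the maximum, over all $U$ with $|U|\ge2$, of the least cost of a balanced split of $U$.*

The cap at 1 reflects that all arcs out of a vertex carry the same bit. Restricting a split to a subset does not increase its cost.

The *divergence width* $w$ is the width of the weights $I_{uv}$. For $p\in\{0,\frac12\}$, give weight 0 to the arcs of a set $A$ and weight $I_{uv}^p$ to all other arcs, where $I_{uv}^0=1$. Let $w_p(\varepsilon)$ be the least width obtainable in this way with $\sum_A I_{uv}\le\varepsilon$. By Lemma 2.2 we may replace $I_{uv}$ by $\theta_{uv}^2$ in these definitions, at the price of constant factors in the widths and in $\varepsilon$. We do so in all proofs.

**Theorem 3.2** *For every $(d,\alpha)$-bounded network and $0<\varepsilon\le\alpha^{2d}/128$,*

$$c\,w\ \le\ \log K_\pm(\varepsilon)\ \le\ C\,(w+\log(n/\varepsilon))\log^2 n .$$

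*The lower bound holds for every model with $\mathrm{TV}(\Pr,Q)\le\alpha^d/16$.*

**Theorem 3.3** *A deterministic algorithm, given a $(d,\alpha)$-bounded network and $0<\varepsilon\le1$, constructs a model with $I(\Pr,Q)\le\varepsilon$ in time*

$$\exp\big(C(w\log n+\log(n/\varepsilon))\log^2 n\big).$$

*This is at most $K^{C\log^3 n}(n/\varepsilon)^{C\log^2 n}$ whenever some model of size $K$ is within total variation distance $\alpha^d/16$ of $\Pr$.*

Running times count operations on real numbers, including evaluations of elementary functions.

**Theorem 3.4** *For every $(d,\alpha)$-bounded network with out-degree at most $\Delta$, and $0<\varepsilon\le1$,*

$$\frac{c\,w_{1/2}(C\varepsilon)}{\log^2 n}\ \le\ \log K_+(\varepsilon)\ \le\ C\,(w_{1/2}(c\varepsilon)+\log(n/\varepsilon))\log^2 n .$$

A *probabilistic circuit* is built from non-negative functions of single variables by two kinds of gate: non-negative weighted sums of gates with equal scopes, and products of two gates with disjoint scopes. The scope of a gate is the set of variables below it. Such a circuit need not follow any one tree.

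**Theorem 3.5** *For every $(d,\alpha)$-bounded network with out-degree at most $\Delta$, a probabilistic circuit that computes a distribution $Q$ has at least $(1-\mathrm{TV}(\Pr,Q))\,e^{cw}$ gates.*

Hence, for bounded out-degree, the algorithm of Theorem 3.3 is also quasi-polynomial in the size of the best probabilistic circuit.

### 3.2 Lower Bounds for Arbitrary Models

We first show that a costly split keeps the network far from every distribution under which the two sides are independent.

**Lemma 3.6** *Let $(V_0,V_1)$ be a split of $V$ of cost $s$ for the weights $\theta_{uv}^2$. There is an event $\mathcal G$ with $\Pr(\mathcal G)\ge\alpha^d/8$ such that, for all distributions $\rho$ on $X_{V_0}$ and $\sigma$ on $X_{V_1}$,*

$$\sum_{x\in\mathcal G}\sqrt{\Pr(x)\,\rho(x_{V_0})\,\sigma(x_{V_1})}\le e^{-cs}.$$

*If the out-degree is at most $\Delta$, then $\mathcal G$ may be taken to be the whole space.*

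**Proof.** Assume $s>0$.

*Selecting arcs.* Give the crossing arcs $e$ weights $\omega_e\le\theta_e^2$ that sum to $s$, with total at most 1 for each tail. For each head keep only one arc, of largest weight. The remaining total is $s_1\ge s/d$.

The *support* of $e=(u\to v)$ is $\pi(v)$. Fix a configuration $y_e$ of $\pi(v)\setminus\{u\}$ at which $\theta_e$ is attained. The *load* of a vertex is the total weight of the kept arcs whose support contains it. The loads sum to at most $ds_1$.

Put $R=256d^2\alpha^{-3d}$, and consider the $2d$ intervals $(R^i,R^{i+1}]$ with $0\le i<2d$. A support has loads in at most $d$ of them. So for one interval $(\Lambda,R\Lambda]$, the arcs whose support has a load in it weigh at most $s_1/2$. Discard these arcs.

Let $Z$ be the set of vertices with load above $R\Lambda$, so that $|Z|\le ds_1/(R\Lambda)\le s_1/4$. Discard also the arcs with tail in $Z$, which weigh at most $|Z|$. The remaining arcs weigh at least $s_1/4$, and every vertex of their supports outside $Z$ has load at most $\Lambda$.

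Call a remaining arc *alive* for a configuration $z$ of $Z$ if $y_e$ agrees with $z$ wherever both are defined. Each arc is alive for $X_Z$ with probability at least $\alpha^d$. The alive weight thus has mean at least $\alpha^ds_1/4$, and it never exceeds $s_1$. Let $\mathcal G$ be the event that it is at least $\alpha^ds_1/8$. Then $\Pr(\mathcal G)\ge\alpha^d/8$.

*Comparing two copies.* Fix a value $z$ belonging to $\mathcal G$. Regard $\Psi(x)=\sqrt{\Pr(x)}\,\mathbf 1[x_Z=z]$ as a matrix with rows $x_{V_0}$ and columns $x_{V_1}$. Since $\sqrt\rho$ and $\sqrt\sigma$ are unit vectors, the contribution of $z$ to our sum is at most $\|\Psi\|_{\rm op}\le\tau^{1/4}$, where

$$\tau=\operatorname{tr}\big((\Psi\Psi^{\mathsf T})^2\big)=\sum_{x,x':\ x_Z=x'_Z=z}\sqrt{\Pr(x)\Pr(x')\Pr(\tilde x)\Pr(\tilde x')}.$$

Here $\tilde x,\tilde x'$ arise from $x,x'$ by exchanging their $V_0$-parts.

The summand is $\prod_v g_v$, where $g_v\ge\alpha^2$ is the square root of the product of four entries of $\gamma_v$. Let $r_v$ be the sum of $g_v$ over the four values of $(x_v,x'_v)$, with the earlier variables fixed. It is a product of two sums of the form $\sum_b\sqrt{\gamma_v(b\mid y)\gamma_v(b\mid y')}$, so $r_v\le1$. In the first of them, $y$ is read from $x$, and $y'$ is read from $x$ on the side of $v$ and from $x'$ on the other side.

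For an alive arc $e=(u\to v)$, let $E_e$ be the event that $x_u=0$, $x'_u=1$, and both $x$ and $x'$ equal $y_e$ on the other parents of $v$. On this event the two rows just described are at distance $\theta_e$. Hence $r_v\le1-\theta_e^2/2\le e^{-\omega_e/2}$.

Now generate the pairs $(x_v,x'_v)$ in topological order. For $v\in Z$ take $(z_v,z_v)$, and otherwise use the probabilities $g_v/r_v$. Since $g_v\le r_v$ for $v\in Z$, and the alive arcs have distinct heads,

$$\tau\le\mathbb E\prod_v r_v\le\mathbb E\exp\Big(-\tfrac12\sum_{e\text{ alive}}\omega_e\mathbf 1[E_e]\Big).$$

*Estimating the expectation.* For $v\notin Z$, each value of the pair has conditional probability at least $\alpha^2$. We can therefore drive the process by independent variables $\xi_v$, which prescribe each of the four values with probability $\alpha^2$ and otherwise prescribe nothing.

Let $E'_e\subseteq E_e$ be the event that the $\xi$'s prescribe the required values on the support of $e$ outside $Z$. Put $Y=\sum_{e\text{ alive}}\omega_e\mathbf 1[E'_e]$. Then $\mathbb EY\ge\alpha^{3d}s_1/8$.

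We follow the usual proof of Janson's inequality [14]. The terms of $Y$ that share a variable $\xi$ with $E'_e$ weigh at most $d\Lambda$ in total, and the sum of the other terms is independent of $E'_e$. So $h(t)=\mathbb Ee^{-tY}$ satisfies

$$-h'(t)=\sum_e\omega_e\,\mathbb E\big[\mathbf 1[E'_e]\,e^{-tY}\big]\ge e^{-td\Lambda}\,\mathbb E[Y]\,h(t).$$

Integrating up to $t=1/(2d\Lambda)\le\frac12$ gives

$$\tau\le h(\tfrac12)\le\exp\big(-\mathbb EY/(4d\Lambda)\big)\le\exp\big(-\alpha^{3d}s_1/(32d\Lambda)\big).$$

The number of values $z$ is at most $2^{|Z|}\le\exp(\alpha^{3d}s_1/(256d\Lambda))$. Summing $\tau^{1/4}$ over them gives at most $\exp(-\alpha^{3d}s_1/(256d\Lambda))$. As $\Lambda\le R^{2d}$, this proves the first claim.

If the out-degree is at most $\Delta$, all loads are at most $\Delta$. We then skip both discarding steps and use $Z=\emptyset$ and $\Lambda=\Delta$. □

Negative table entries are handled by the next lemma, an instance of the barycentric spanner argument [2].

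**Lemma 3.7** *If a distribution $Q(a,b)$ has rank at most $K$ as a real matrix, then $Q(a,b)\le K\rho(a)\sigma(b)$ for some distributions $\rho$ and $\sigma$.*

**Proof.** Let $\sigma$ be the marginal of $b$. The vectors $Q(\cdot\mid b)$ with $\sigma(b)>0$ span a space of dimension $r\le K$. Choose $r$ of them that span the largest volume, and let $\rho$ be their mean. By Cramer's rule, every $Q(\cdot\mid b)$ is a combination of the chosen vectors with coefficients in $[-1,1]$. These vectors are non-negative, so $Q(a\mid b)\le r\rho(a)$. □

**Proof of the lower bound in Theorem 3.2.** By Pinsker's inequality it suffices to consider a model of size $K\ge2$ with $\mathrm{TV}(\Pr,Q)\le\alpha^d/16$. Given $U$, choose an edge of the normal form that is balanced for $U$. Let $s$ be the cost of the split of $V$ at that edge. Lemmas 3.6 and 3.7 give

$$\frac{\alpha^d}{16}\le\Pr(\mathcal G)-\mathrm{TV}(\Pr,Q)\le\sum_{x\in\mathcal G}\min\{\Pr(x),Q(x)\}\le\sum_{x\in\mathcal G}\sqrt{\Pr(x)Q(x)}\le\sqrt K\,e^{-cs}.$$

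Hence $s\le C\log K$, and so $U$ has a balanced split of cost at most $C\log K$. □

**Proof of Theorem 3.5.** Let $U$ attain the width, and let the circuit have $K$ gates. We use the standard decomposition of circuits [24].

Descend from the output through non-zero gates. At a product, move to the input whose scope contains more of $U$. Stop at the first gate $g$ whose scope contains at most $2|U|/3$ elements of $U$. That scope contains at least $|U|/3$ of them.

Because products have disjoint scopes, the output equals $gh$ plus the output obtained when $g$ is set to zero. Here $h\ge0$ depends only on variables outside the scope of $g$. Set $g$ to zero and repeat.

This writes $Q$ as a sum of at most $K$ non-negative products. Each has mass at most 1 and factorizes across a split that is balanced for $U$. By the last part of Lemma 3.6,

$$1-\mathrm{TV}(\Pr,Q)\le\sum_x\sqrt{\Pr(x)Q(x)}\le Ke^{-cw}. \qquad\square$$

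### 3.3 Lower Bounds for Non-Negative Models

In this subsection the out-degree is at most $\Delta$. The separators of a non-negative model are random variables, and they have to explain the dependence between the two sides. We show that explaining an arc costs information of order $\theta$, whereas ignoring it costs divergence of order $\theta^2$. The argument adapts the tensorization of relaxed common information [11] to arcs that are not independent of each other.

An arc $u\to v$ that crosses a split of $U$ is *dominant* if $\theta_{uv}\ge4\sum_{q\in\pi(v)\setminus U}\theta_{qv}$.

**Lemma 3.8** *Let $(U_0,U_1)$ be a split of $U$. Let $H$ be jointly distributed with $X\sim\Pr$ and take at most $e^L$ values, and put $\eta=\mathrm{MI}(X_{U_0};X_{U_1}\mid H)$. The dominant crossing arcs can be divided into two classes, with $\sum\theta_{uv}^2\le C\eta$ over the first and $\sum\theta_{uv}\le CL$ over the second.*

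**Proof.** As the degrees are bounded, we can colour the arcs with $C$ colours so that arcs of one colour have disjoint families $\pi(v)\cup\{v\}$. It suffices to treat the dominant crossing arcs $u_i\to v_i$ of one colour.

List $U$ in topological order, and then move each $u_i$ to the position just before $v_i$. Let $F_i$ consist of the variables listed before $u_i$. They all precede $v_i$ in the topological order, and they include its other parents in $U$. Put

$$\ell_i=\mathrm{MI}(X_{u_i},X_{v_i};H\mid F_i),\qquad\eta_i=\mathrm{MI}(X_{u_i};X_{v_i}\mid F_i,H).$$

The chain rule gives $\sum_i\ell_i\le L$. It also expresses $\eta$ as a sum over $q\in U$. The term for $q$ is the mutual information between $X_q$ and the variables listed earlier on the other side, given $H$ and those listed earlier on its own side. The term for $v_i$ is at least $\eta_i$, so $\sum_i\eta_i\le\eta$.

Fix $i$ and drop the index from $u_i$, $v_i$ and $F_i$. We have

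$$\operatorname{Cov}(X_u,X_v\mid F)=\mathbb E\big[\operatorname{Cov}(X_u,X_v\mid F,H)\mid F\big]+\operatorname{Cov}\big(\mathbb E[X_u\mid F,H],\mathbb E[X_v\mid F,H]\mid F\big).$$

By Pinsker's inequality, the first term has mean absolute value at most $\sqrt{\eta_i/2}$. By the same inequality, each conditional expectation in the second term has mean conditional variance at most $\ell_i/2$. Therefore

$$\mathbb E\,|\operatorname{Cov}(X_u,X_v\mid F)|\le\sqrt{\eta_i}+\ell_i .$$

On the other hand, this covariance equals

$$\operatorname{Var}(X_u\mid F)\,\big(\Pr(X_v=1\mid X_u=1,F)-\Pr(X_v=1\mid X_u=0,F)\big).$$

Each value of $X_u$ has probability at least $\alpha^{\Delta+1}$ given all other variables, and hence given $F$. So the variance is at least $c$.

With probability at least $\alpha^d$, the other parents of $v$ in $U$ agree with a fixed configuration at which $\theta_{uv}$ is attained. The two conditional probabilities are then averages of table entries over the parents outside $U$. By dominance, each is within $\theta_{uv}/4$ of the corresponding entry at that configuration. They therefore differ by at least $\theta_{uv}/2$.

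We conclude that $c\,\theta_{u_iv_i}\le\sqrt{\eta_i}+\ell_i$. Put the arc in the first class if $\sqrt{\eta_i}\ge\ell_i$, and in the second class otherwise. □

**Proof of the lower bound in Theorem 3.4.** Take a non-negative model of size $K$ with $I(\Pr,Q)\le\varepsilon$, in normal form. It defines a joint distribution $Q(x,h)$ with the hidden variables. Put $P(x,h)=\Pr(x)Q(h\mid x)$. The divergence of $P$ from this joint distribution equals $I(\Pr,Q)$.

Delete an edge of the junction tree that is balanced for $V$, and recurse in both subtrees. This produces a hierarchy of sets $U$ of depth $D\le C\log n$. Each $U$ has its own subtree and, unless it is a singleton, a split $(U_0,U_1)$ with a separator $S_U$.

Let $H_U$ consist of $S_U$ and the separators of all ancestors of $U$. It takes at most $K^D$ values. Let $O_U$ consist of $X_U$ and the separators of $U$ and its descendants. Under $Q$, the collections $O_{U_0}$ and $O_{U_1}$ are independent given $H_U$.

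Let $J_U$ be the conditional divergence of $P$ from $Q$ on $O_U$, given the separators of the proper ancestors of $U$. The chain rule gives

$$J_U\ge\mathrm{MI}_P(O_{U_0};O_{U_1}\mid H_U)+J_{U_0}+J_{U_1}.$$

Since $J_V\le\varepsilon$, it follows that $\sum_U\mathrm{MI}_P(X_{U_0};X_{U_1}\mid H_U)\le\varepsilon$. Apply Lemma 3.8 to every split in the hierarchy, with $L=D\log K$.

Each arc crosses exactly one of these splits. If it is not dominant there, then some arc with the same head crosses the split of a proper ancestor and has at least $1/(4d)$ times its influence. Repeating this, we give every arc $e$ a dominant *representative* $e^*$ with the same head. The representative crosses the same split or that of an ancestor, and $\theta_e\le(4d)^d\theta_{e^*}$.

Let $A$ consist of the arcs whose representative is in a first class. Each arc represents at most $d$ arcs, so $\sum_A\theta_e^2\le C\varepsilon$.

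Finally, let $U'$ be any set of at least two vertices, and choose an edge of the junction tree that is balanced for $U'$. If this edge separates the endpoints of an arc, then that arc and its representative cross splits of sets whose subtrees contain the edge. There are at most $D$ such sets. The separated arcs outside $A$ thus have total influence at most $CDL\le C\log^2n\log K$. Hence $w_{1/2}(C\varepsilon)\le C\log^2n\log K$. □

## 4 Approximation Schemes

Both schemes expand the tables into terms of decreasing strength, and allow only a few terms to be active across each split. We first describe the bookkeeping that they share.

### 4.1 Dissecting the Network

**Definition 4.1** *A* dissection *is obtained by splitting $V$ recursively into singletons, with neither part of a split exceeding $9/10$ of the set being split. The sets that are split are its* regions. *Its* cost *is the largest cost of one of its splits.*

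A dissection has fewer than $n$ regions and depth $D\le C\log n$. By Definition 3.1, there is a dissection whose cost is at most the width.

**Lemma 4.2** *A dissection of cost at most $C(w+1)\log n$ for the weights $\theta_{uv}^2$ can be found deterministically in polynomial time.*

**Proof.** We use the balanced vertex separator algorithm of Leighton and Rao [20]; see also [10] for general vertex costs. Its input is a graph on $N$ nodes with non-negative node costs and a set of terminals. Suppose that deleting nodes of cost $s$ leaves two non-adjacent sides, each with at most $3/4$ of the terminals. The algorithm then finds nodes of cost $O(s\log N)$ that achieve this with $9/10$ in place of $3/4$.

Round the weights up to multiples of $1/(dn)$, which adds at most 1 to the cost of any split. To split $U$, take its elements as terminals of prohibitive cost. Join each $u\in U$ to a new node $u^+$ of cost 1. For each arc $u\to v$ inside $U$, add a node adjacent to $u^+$ and $v$ whose cost is the weight of the arc.

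A split yields a separator of the same cost: for each $u$, delete either $u^+$ or the nodes of its crossing arcs, whichever is cheaper. Conversely, a separator yields a split of no greater cost, because for each crossing arc it contains $u^+$ or the node of that arc. Apply the algorithm recursively. □

Fix a dissection of cost at most $W$ for the weights $\lambda=\theta^2$ or $\lambda=\theta$. Let $Z_U$ be the set of vertices whose outgoing arcs across the split of $U$ weigh at least 1 in total. An arc crossing this split is *light* if its tail is not in $Z_U$. Then $|Z_U|\le W$, and the light arcs crossing the split weigh at most $W$. Put $Z(v)=\bigcup_{U\ni v}Z_U$. If $u\to v$ is not light, then $u\in Z(v)$.

List the parents of $v$ as $u_1,u_2,\dots$ in order of non-increasing influence, and write $\theta_{v,j}$ and $\lambda_{v,j}$ for the influence and weight of $u_j\to v$. The *term* $(v,j)$, for $j\ge1$, will stand for a function of $x_{u_1},\dots,x_{u_j}$.

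The term is *free* if none of the arcs $u_1\to v,\dots,u_j\to v$ is light. Its variables then lie in $Z(v)$. Otherwise we *assign* the term to the largest region $U$ whose split is crossed by a light arc among these. Each of $u_1,\dots,u_j$ then lies in $U$ or in $Z(v)$. That light arc has weight at least $\lambda_{v,j}$ and accounts for at most $d$ terms, so

$$\sum_{(v,j)\text{ assigned to }U}\lambda_{v,j}\le dW. \tag{2}$$

A *record* for $U$ is a triple $(v,j,y)$, where $(v,j)$ is assigned to $U$ and $y\in\{0,1\}^j$. It *agrees* with $x$ if $y=(x_{u_1},\dots,x_{u_j})$. Let $\mu_U$ range over the ordered lists of at most $k$ records for $U$, where $k\ge1$.

**Lemma 4.3** *For any real functions $g_U$ and $f_v$, consider*

$$\Phi(x)=\sum_{\mu}\ \prod_Ug_U(\mu_U)\prod_vf_v\big(x_v,\,x_{Z(v)},\,(\mu_U)_{U\ni v}\big),$$

*where the sum is over the families $\mu=(\mu_U)$ all of whose records agree with $x$. Then $\Phi$ is represented by a junction tree of size $\exp(C(W+k\log n)\log n)$ with hidden variables $\mu_U$. Its tables are non-negative if all $g_U$ and $f_v$ are.*

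**Proof.** Use the tree of the dissection. The clique at a node contains $\mu_U$ and $X_{Z_U}$ for every region $U$ that contains the set at that node. The clique at the leaf $v$ also contains $X_v$. The cliques containing any given variable form a subtree.

Place $g_U$ at $U$ and $f_v$ at the leaf $v$. Consider a record $(v,j,y)$ in $\mu_U$. If $u_i\in U$, the condition $x_{u_i}=y_i$ is enforced by a zero-one factor at the leaf $u_i$. Otherwise $u_i\in Z(v)$, and the condition is enforced at the leaf $v$.

There are fewer than $M=2^{d+1}n$ records, so a clique has at most $2(2^WM^k)^D$ configurations. There are fewer than $2n$ cliques. □

### 4.2 A Scheme with Signed Tables

We approximate $\sqrt{\Pr}$ and square the result, which keeps the final probabilities non-negative.

**Lemma 4.4** *Given a dissection of cost at most $W$ for the weights $\theta^2$, and $0<\varepsilon\le1$, a model with $I(\Pr,Q)\le\varepsilon$ can be constructed in time $\exp(C(W+\log(n/\varepsilon))\log^2n)$.*

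**Proof.** Put $\varphi_v(y)=\arcsin\sqrt{\gamma_v(1\mid y)}$, and let $a(0,\varphi)=\cos\varphi$ and $a(1,\varphi)=\sin\varphi$. Then $\sqrt{\Pr(x)}=\prod_va(x_v,\varphi_v(x_{\pi(v)}))$. With the parents ordered as above, define

$$\delta_{v,j}(y_1,\dots,y_j)=\varphi_v(y_1,\dots,y_j,0,\dots,0)-\varphi_v(y_1,\dots,y_{j-1},0,\dots,0).$$

The function $\arcsin\sqrt t$ is Lipschitz on $[\alpha,1-\alpha]$, so $|\delta_{v,j}|\le C\theta_{v,j}$.

Let $b_v$ be $\varphi_v(0,\dots,0)$ plus the sum of $\delta_{v,j}$ over the free terms. It depends only on parents of $v$ in $Z(v)$. Introduce a complex variable $z_U$ for each region, and define

$$\Psi_z(x)=\prod_va\Big(x_v,\ b_v+\sum_U z_U\sum_{j:\,(v,j)\text{ assigned to }U}\delta_{v,j}\Big).$$

This function is entire in $z$, and it equals $\sqrt{\Pr}$ when all $z_U=1$. Let $\Phi$ be the value at that point of its Taylor series about 0, truncated to degree at most $k$ in each variable separately.

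*The error.* For real $s$ and $t$,

$$|\cos(s+it)|^2+|\sin(s+it)|^2=\cosh2t\le e^{2t^2}.$$

Thus an imaginary change in an angle affects the normalization only to second order. This is why the squares of the influences appear.

Let $\mathcal J$ be a set of regions. Suppose that $|z_U|=2$ for $U\in\mathcal J$ and $z_U=1$ for all other $U$. The imaginary part of the angle at $v$ is at most $2\sum_j|\delta_{v,j}|$ in absolute value, where the sum is over the terms assigned to regions in $\mathcal J$. Sum $|\Psi_z(x)|^2$ over $x_n,x_{n-1},\dots,x_1$ in this order. By the Cauchy-Schwarz inequality and (2),

$$\|\Psi_z\|_2\le e^{C_1W|\mathcal J|}$$

for a constant $C_1$.

Keep the variables outside $\mathcal J$ at 1. By Cauchy's formula, the coefficient of $\prod_{U\in\mathcal J}z_U^{m_U}$ has norm at most $e^{C_1W|\mathcal J|}\prod_U2^{-m_U}$. So the coefficients with $m_U>k$ for all $U\in\mathcal J$ have total norm at most $(e^{C_1W}2^{-k})^{|\mathcal J|}$. Inclusion and exclusion over $\mathcal J$ gives

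$$\|\Phi-\sqrt{\Pr}\|_2\le\big(1+e^{C_1W}2^{-k}\big)^n-1 .$$

Put $\beta=(\varepsilon/(10n))^2$. A choice of $k\le C(W+\log(n/\varepsilon))$ makes the right-hand side at most $\beta$.

*The size.* Fix $x$, regard the $b_v$ as independent variables, and put

$$\mathcal D_U=\sum_{(v,j)\text{ assigned to }U}\delta_{v,j}\,\frac{\partial}{\partial b_v}.$$

These operators commute, and Taylor's formula gives

$$\Phi(x)=\prod_U\Big(\sum_{m=0}^k\frac{\mathcal D_U^m}{m!}\Big)\prod_va(x_v,b_v).$$

Expanding $\mathcal D_U^m$ produces a sum over the lists of $m$ records that agree with $x$. Hence $\Phi$ has the form in Lemma 4.3. Here $g_U(\mu_U)$ is the product of $\delta_{v,j}(y)$ over the records in the list, divided by $|\mu_U|!$. The function $f_v$ is the $m_v$-th derivative of $a(x_v,\cdot)$ at $b_v$, where $m_v$ is the number of records with head $v$ in all lists together.

*The model.* Taking two copies of each hidden variable represents $\Phi^2$ and at most squares the size. One propagation computes $\|\Phi\|_2^2$. Let

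$$Q=(1-\beta)\,\Phi^2/\|\Phi\|_2^2+\beta\,2^{-n}.$$

The mixture needs one more binary hidden variable in every clique. The unit vector $\Phi/\|\Phi\|_2$ is within $2\beta$ of $\sqrt{\Pr}$, so $\mathrm{TV}(\Pr,Q)\le3\beta$.

Moreover $\Pr/Q\le2^n/\beta$, and $t\log t\le(t-1)(1+\log t)$ for $t\ge1$. Summing over the configurations with $\Pr>Q$, we find

$$I(\Pr,Q)\le3\beta\,(1+n+\log(1/\beta))\le\varepsilon .$$

All tables are given by explicit formulas, so the running time is polynomial in the size. □

A dissection of cost at most $Cw$ now gives the upper bound in Theorem 3.2. The dissection of Lemma 4.2 gives the first statement of Theorem 3.3, and the second follows from the lower bound in Theorem 3.2. Both theorems are thus proved.

The posterior bound of [9, Lemma 3.8] applies to $Q$ unchanged: given evidence of probability $p$, every posterior probability is within $\sqrt{\varepsilon/(2p)}$ of its true value. By the chain rule, the posterior divergence is also at most $\varepsilon$ on average over the values of any fixed set of observed variables.

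### 4.3 Schemes with Non-Negative Tables

Without signs, we let each vertex consult a weak parent only occasionally, in the manner of the random-cluster representation [8].

**Proof of the upper bound in Theorem 3.4.** Freeze a set of arcs attaining $w_{1/2}(c\varepsilon)$. By (1), the resulting distribution satisfies $I(\Pr,\Pr')\le\varepsilon/2$ if $c$ is small enough. From now on, tables and influences refer to the frozen network. It has a dissection of cost $W\le Cw_{1/2}(c\varepsilon)$ for the weights $\theta$.

Fix $v$, and let $m$ be the number of its parents with influence above $\alpha/(2d)$. Put $t=\sum_{j>m}\theta_{v,j}\le\alpha/2$. Let $\gamma^{(j)}$ denote $\gamma_v(1\mid\cdot)$ with all parents after $u_j$ set to 0. Define

$$p_{v,m}=1-2t,\qquad\kappa_{v,m}=\frac{\gamma^{(m)}-t}{1-2t},$$

and for $j>m$,

$$p_{v,j}=2\theta_{v,j},\qquad\kappa_{v,j}=\frac{\gamma^{(j)}-\gamma^{(j-1)}+\theta_{v,j}}{2\theta_{v,j}}.$$

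Indices with $\theta_{v,j}=0$ are omitted, and $p_{v,j}=0$ for $j<m$. Each $\kappa_{v,j}$ lies in $[0,1]$ and depends only on the first $j$ parents. The $p_{v,j}$ sum to 1, and $\gamma_v(1\mid\cdot)=\sum_jp_{v,j}\kappa_{v,j}$. Also $p_{v,j}\le C\theta_{v,j}$ for all $j\ge1$.

We may thus generate $X_v$ by drawing a hidden index $j_v$ from $p_{v,\cdot}$ and then setting $X_v=1$ with probability $\kappa_{v,j_v}$. Given $X=x$, the indices are independent, and $j_v=j$ has probability at most $p_{v,j}/\alpha$.

Let $N_U$ count the vertices $v$ for which the term $(v,j_v)$ is assigned to $U$. By (2), we have $\mathbb E[2^{N_U}\mid x]\le e^{CW}$ for every $x$. So for some $k\le C(W+\log(n/\varepsilon))$, the event that all $N_U\le k$ has probability at least $1-\varepsilon/4$ given any $x$.

Let $Q$ be the distribution of $X$ conditioned on this event. Then $Q\ge(1-\varepsilon/4)\Pr'$ pointwise, and hence $I(\Pr,Q)\le\varepsilon$.

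Up to normalization, $Q$ has the form in Lemma 4.3 with non-negative factors. Let $g_U$ be the indicator that the heads in the list $\mu_U$ strictly increase. If exactly one record $(v,j,y)$ has head $v$, let $f_v$ be $p_{v,j}$ times the probability of $x_v$ under $\kappa_{v,j}(y)$. If no record has head $v$, let $f_v$ be the sum of the corresponding expressions over $j=0$ and the free terms. Otherwise let $f_v=0$. Lemma 4.3 gives the stated size. □

For comparison we record the elementary case of arc removal.

**Proposition 4.5** *For every $(d,\alpha)$-bounded network and $0<\varepsilon\le1$,*

$$c\,w_0(d\varepsilon)\le\log K_0(\varepsilon)\le C(w_0(c\varepsilon)+1)\log n .$$

**Proof.** Suppose that a set $A$ of arcs is removed. Whatever the new tables, vertex $v$ contributes to the divergence at least the mutual information between $X_v$ and its removed parents, given its other parents. This is at least $I_{uv}$ for each removed parent $u$. So divergence at most $\varepsilon$ implies $\sum_AI_{uv}\le d\varepsilon$.

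In the normal form of a junction tree of size $K$, a remaining arc that crosses the split at an edge has an endpoint in its separator. These arcs have at most $(d+1)\log_2K$ distinct tails, which gives the lower bound.

For the upper bound, freeze a set attaining $w_0(c\varepsilon)$ and dissect the remaining digraph with unit weights. No arc is light, so $\pi(v)\subseteq Z(v)$ for every $v$. The cliques of Lemma 4.3, without the hidden variables, then form the required junction tree. □

**Example 1** Take a cubic bipartite expander on $n$ vertices and direct all edges from one side to the other. Let the roots be uniform, and give each remaining vertex the table

$$\gamma_v(1\mid y)=\tfrac12+\theta\,(y_1+y_2+y_3-\tfrac32),\qquad\theta\le\tfrac16 .$$

This network is $(3,\frac14)$-bounded with out-degree 3, and every arc has influence $\theta$.

Fix a small constant $\varepsilon$ and suppose that $n\theta^2\to\infty$. Only $O(\theta^{-2})=o(n)$ arcs can be discarded, while $\Omega(n)$ arcs cross every balanced split of $V$. The three widths are therefore $\Theta(n)$, $\Theta(n\theta)$ and $\Theta(n\theta^2)$.

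For $\theta=n^{-1/3}$, the logarithms of $K_0$, $K_+$ and $K_\pm$ are $n$, $n^{2/3}$ and $n^{1/3}$ respectively, up to polylogarithmic factors. For $\theta=\sqrt{(\log n)/n}$, there is a signed model of size $\exp(O(\log^3n))$. In that case every approximating belief network, with any hidden variables, needs a junction tree of size $\exp(\Omega(\sqrt n/\log^{3/2}n))$. ◇

## 5 Discussion and Related Work

The methods of [4, 9, 15, 16] each choose an approximation from a particular family and assess its error. Beygelzimer and Rish [3] define an effective treewidth that expresses the trade-off between accuracy and treewidth. Our results express such a trade-off through local quantities of the given network, with hidden variables and signs allowed. The first two rows of the table in Section 1 show what hidden variables gain over arc removal, and the last row shows what signs gain over hidden variables.

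Kwisthout, Bodlaender and van der Gaag [17] show, under a complexity assumption, that large treewidth makes exact inference hard for the worst choice of tables. The closest result we know for individual instances is that of Amarilli, Capelli, Monet and Senellart [1]. They show that treewidth governs the size of exact compilations of monotone formulas of bounded arity and degree. Example 1 shows that for approximation the digraph alone no longer decides the matter.

Lower bounds for approximate compilation are known for particular functions and distributions [5, 19, 21, 24]. Leland and Choi [21] also prove that finding a tractable approximation is NP-hard in general. The bounds here apply to every network in a class, and they are matched by constructions.

Signed and squared representations are known to be more compact than non-negative ones on specially constructed examples [12, 22]. For bounded networks of bounded out-degree, Theorems 3.2 and 3.4 determine this advantage for junction-tree models, up to the stated factors, even when a constant error is allowed.

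Several ingredients come from the physics literature. Writing a belief network in terms of rotation angles is standard in quantum computation [23], and exchanging halves of two copies is the usual way to measure entanglement [13]. Approximation by tensor networks when all cuts are weak goes back to [26], and keeping only a few active terms of an expansion is used in [25]. What we add is the comparison, in both directions, with the arc divergences of a given network.

The results have the following limits.

- The upper and lower bounds differ by polylogarithmic factors in the exponent, and the constants deteriorate quickly with $d$ and $1/\alpha$.
- The lower bounds concern the size of a model. They do not bound the running time of other inference methods.
- We do not determine the optimal size of non-negative probabilistic circuits, and we give no algorithm for choosing the discarded arcs in Theorem 3.4.
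- Some restriction on the tables is unavoidable. Give each vertex a deterministic copy, and let its children read the conjunction of the two. Only the arcs to the copies then have positive divergence, so $w\le1$ however complex the original distribution is.

To summarize, for binary networks with bounded in-degree and no extreme probabilities, the divergences that measure the error of arc removal also determine the size of the best junction-tree approximation of any kind, up to polylogarithmic factors in the exponent. A model within those factors can be constructed from the network alone.
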